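# Meeting Token Bucket Deadlines Within a Constant Factor of the Minimum Bandwidth: The Fluid Tandem Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a single link, the least bandwidth that meets the deadlines of token bucket flows is known exactly. This paper determines it, up to an absolute constant, for fluid flows on a tandem of links with arbitrary entry and exit points, profiles, deadlines, and link rates. We give a family of cut inequalities that hold under every scheduler, even one that knows all future arrivals. Conversely, whenever the inequalities hold, $K$ times the bandwidth of each link suffices for a static configuration, in which flows are split among fixed-rate slices served by static priority. The constant $K<15{,}000$ is large, but it depends on no parameter of the problem. The proof yields a polynomial-time constant-factor approximation of the cheapest provisioning over all schedulers. This guarantee extends to rings, and to meshes of fixed dimension with dimension-order routing. In contrast, provisioning from per-flow service curves can lose a factor logarithmic in the number of hops.

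## I. Introduction

A network that offers hard delay guarantees is told each flow's route, token bucket, and deadline. It must then provision enough bandwidth for every arrival pattern that the token buckets allow. Song, Qiu, Guérin, and Sariowan [1] ask how little bandwidth is enough, and how much more a simple scheduler needs when it may *reprofile* traffic. For one link they answer both questions. The first answer is a formula that bounds every scheduler and that earliest deadline first (edf) attains.

They present one link as a step towards several. Their sequel [2] studies multiple hops with service curve edf (SCED) schedulers, and shows that reprofiling then helps even those. It optimizes within one architecture, where each flow receives its own service curve at each link. This leaves the two original questions open. How much bandwidth does a multi-hop network need under the best possible scheduler? Can a simple mechanism stay close to that amount as routes get longer?

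This paper answers both, up to a constant factor, for tandem networks. Flows may enter and leave anywhere, and the scheduler we compare against may be centralized and clairvoyant. The contributions are as follows.

- **A multi-hop counterpart of the edf formula.** A cut condition is necessary for every scheduler (Proposition 1). It is sufficient once each link rate is multiplied by an absolute constant (Theorem 2).
- **A simple mechanism that attains this bound.** It uses at most one slice per flow, each with fixed link rates and static priorities. It needs no timestamps and no run-time coordination between links.
- **A constant-factor provisioning algorithm.** It runs in polynomial time and accepts arbitrary positive link prices (Corollary 5). It extends to networks whose routes have a bounded number of tandem segments (Corollary 6).
- **Separations from the existing tools.** On $m$ links, the single-hop bound can underestimate the optimum, and per-flow service curves can overestimate it, each by a factor of $\frac12(1+\log_2m)$ (Propositions 7 and 8).

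As in [1], the model is fluid. Our configuration may split a flow among several slices. We have not optimized the constant, and the guarantee is not a numerical improvement at practical route lengths. Its content is that the cost of simplicity does not grow with the number of hops, the number of flows, or the spread of rates and deadlines.

Section II gives the model. Section III bounds arbitrary schedulers, and Section IV gives the matching construction. Section V treats rings and meshes. Section VI compares the result with other bounds. Sections VII and VIII discuss related works and open questions. Proofs are in the appendices.

## II. Model Formulation

A *tandem* consists of links $1,\dots,m$ with rates $\mathbf R=(R_1,\dots,R_m)$, unlimited buffers, and no propagation delay. It carries $n$ flows. Flow $i$ has a route $P_i=\{a_i,\dots,z_i\}$ of consecutive links, a deadline $0<d_i<\infty$, and a token bucket $(r_i,b_i)\ne(0,0)$ with $r_i,b_i\ge0$.

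Let $A_i(t)$ be the fluid that flow $i$ generates before time $t$. This function is nondecreasing, left-continuous, and zero for $t\le0$. The arrivals are *conformant* if
$$A_i(t)-A_i(s)\le b_i+r_i(t-s)\qquad\text{for all } i \text{ and } s\le t .$$

A *schedule* specifies nondecreasing functions $D_{i,e}(t)\ge 0$, the fluid of flow $i$ that has crossed link $e\in P_i$ by time $t$. With the convention $D_{i,a_i-1}=A_i$, it must satisfy
$$D_{i,e}\le D_{i,e-1},\qquad \sum_{i:\,e\in P_i}\big[D_{i,e}(t)-D_{i,e}(s)\big]\le R_e(t-s)\quad(s\le t).$$
It *meets the deadlines* if $D_{i,z_i}(t)\ge A_i(t-d_i)$ for all $i$ and $t$.

We call $\mathbf R$ *feasible* if every conformant arrival pattern has a schedule that meets the deadlines. The schedule may depend on the whole pattern. This definition therefore covers every combination of schedulers and reprofilers. Given link prices $p_e>0$, the provisioning problem is
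$$\textbf{OPT}\qquad \min\ \sum_e p_eR_e\quad\text{s.t. }\mathbf R\text{ is feasible.}$$

Following [1], define
$$SC_i(t)=\begin{cases}0,&t<d_i,\\ b_i+r_i(t-d_i),&t\ge d_i.\end{cases}$$
Taken in isolation, link $e$ needs exactly $R_e^*=\sup_{t>0}\frac1t\sum_{i:\,e\in P_i}SC_i(t)$, which [1] evaluates in closed form.

We also use the *volume* $B_i=b_i+r_id_i>0$ of flow $i$. For a vector $\mathbf x\ge0$ indexed by links, we write $x(P)=\sum_{e\in P}x_e$ and $\|\mathbf x\|=\sum_ex_e$. Statements about running time assume rational input.

## III. Arbitrary Schedulers

Give link 1 a time window of length $x_1$. Give link 2 a window of length $x_2$ that opens when the first one closes, and continue along the tandem. Suppose that some fluid is generated after the first window on its route opens, and is due before the last one closes. It must then cross some link during that link's window. Counting such fluid gives the following bound.

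**Proposition 1.** *Every feasible $\mathbf R$ satisfies the* cut condition
$$\sum_{i=1}^nSC_i\big(x(P_i)\big)\le\sum_{e=1}^mR_ex_e\qquad\text{for all }\mathbf x\ge0.\tag{1}$$

The proof is in Appendix B. Vectors $\mathbf x$ supported on one link give back the bound $R_e\ge R_e^*$. Other vectors express that a flow can spend its deadline only once along its route.

## IV. Static Priorities with Aggregate Reprofiling

### A. Main Result

A *sliced configuration* divides the network into slices. Each slice has a fixed rate at each link it uses. Each flow sends a fixed fraction of its fluid into each slice, and that sub-flow stays in the slice along the whole route. Within a slice, every link serves sub-flows by preemptive static priority, and each sub-flow is served in fifo order. The bandwidth used at a link is the sum of its slices' rates.

A slice acts as a reprofiler for an aggregate: it is a constant-rate shaper fed by priority queues. The outputs of the slices together never exceed the link rate, so the link needs no further scheduling. Splitting may reorder a flow. Restoring the order at the destination violates no deadline, since earlier fluid is due earlier.

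**Theorem 2.** *Let $K=14{,}689$. Given fluid token bucket flows on a tandem and a vector $\mathbf R\ge0$, a polynomial-time algorithm returns one of the following:*

1. *a vector that violates (1), which proves that $\mathbf R$ is infeasible; or*
2. *a sliced configuration with at most $n$ slices that uses at most $KR_e$ on each link $e$, and meets all deadlines for all conformant arrivals.*

*In particular, if $\mathbf R$ satisfies (1), then $K\mathbf R$ is feasible.*

The proof is in Appendix C.3. Thus knowledge of the future and network-wide coordination, taken together, save at most a constant factor on any link.

Priorities follow a fixed rule. The *weight* $w_i$ of flow $i$ is the largest integer power of 17 with $9w_i\le d_i$, so that
$$9w_i\le d_i<153\,w_i.\tag{2}$$
Lighter flows have higher priority. At most $1+\lceil\log_{17}(d_{\max}/d_{\min})\rceil$ priority levels are used.

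The next two subsections give the two ingredients of the proof.

### B. Delays Within a Slice

Let $\mathcal N_i=\{j:\ w_j\le w_i,\ P_j\cap P_i\ne\emptyset\}$. These are the flows that can delay flow $i$, including $i$ itself.

**Proposition 3.** *Consider flows on a tandem, served by preemptive static priority in increasing order of weight, with ties broken arbitrarily. Let $\ell>0$, and suppose that each link $e$ has rate $\ell+\sum_{j:\,e\in P_j}r_j$. If*
$$\sum_{j\in\mathcal N_i}B_j\le\ell\,d_i\qquad\text{for every flow }i,\tag{3}$$
*then all deadlines are met for all conformant arrivals.*

The proof is in Appendix C.1. We call $\ell$ the *spare rate*. Each interfering flow is counted once in (3), however many links it shares with flow $i$.

### C. Constructing the Slices

It remains to divide the flows among slices that satisfy (3) and have a small total spare rate. The following proposition, which is the core of the paper, does so. It also produces a cut that accounts for the spare rate used.

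**Proposition 4.** *Consider any nonempty set of flows on a tandem, with volumes $B_i>0$ and weights $w_i$ that are integer powers of 17. One can compute in polynomial time numbers $\ell_1,\dots,\ell_N>0$, with $N$ at most the number of flows, numbers $u_{ik}\ge0$, and a nonzero vector $\mathbf x\ge0$, such that:*

1. *$\sum_k\ell_ku_{ik}=B_i$ for every flow $i$;*
2. *$\sum_{j\in\mathcal N_i}u_{jk}\le9w_i$ whenever $u_{ik}>0$;*
3. *$\displaystyle\|\mathbf x\|\sum_k\ell_k\le3\sum_{j:\ x(P_j)\ge w_j/2}B_j$.*

The proof is in Appendix C.2. Slice $k$ will have spare rate $\ell_k$ and carry the fraction $\ell_ku_{ik}/B_i$ of flow $i$. Part 2 and (2) then give (3).

We now describe the algorithm. Let $W=\sum_iw_i$. Represent link $e$ by the real interval $Z_e=[(e-1)W,eW)$, and the route of flow $i$ by $I_i=\bigcup_{e\in P_i}Z_e$. All intervals are closed on the left and open on the right, and $|\cdot|$ denotes Lebesgue measure.

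A *column* is a triple $C=(J,S,w)$. It consists of an interval $J$ called its *cell*, a *set* $S\subseteq J$, and a weight $w$. The algorithm maintains a collection of *live* columns. At any moment:

- $X_w$ is the union of the sets of the live columns of weight strictly less than $w$.
- Flow $i$ *holds* a live column if the column has weight $w_i$ and its cell is contained in $I_i$.
- Flow $i$ is *ready* if $|X_{w_i}\cap I_i|<3w_i$.

Initially all flows are unfinished. Each flow $i$ receives a column of weight $w_i$ in which $J=S$ is an interval of length $w_i$ inside $Z_{a_i}$. These intervals are packed from the left of each $Z_e$ without overlap. Stage $k=1,2,\dots$ then has three steps.

**Prune.** Consider the weights $w$ in increasing order. Delete columns of weight $w$ until those that remain form an inclusion-minimal family of which every ready unfinished flow of weight $w$ holds a member. By minimality, each remaining column has an *owner*: a ready unfinished flow that holds this column and no other. Fix one owner for each column.

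**Serve.** For each live column $C=(J,S,w)$, let $E_C=S\setminus X_w$. Put $u_{ik}=|E_C|$ if flow $i$ owns $C$, and $u_{ik}=0$ if it owns no column. Let $\ell_k$ be the largest number such that $\sum_{k'\le k}\ell_{k'}u_{ik'}\le B_i$ for all $i$. Flows that reach equality are finished. Stop if all flows are finished.

**Rebuild.** Consider the unfinished flows one at a time. If flow $i$ holds no column, choose an interval $J\subseteq I_i$ that is disjoint from all live cells of weight $w_i$ and satisfies $|X_{w_i}\cap J|=w_i$. Let $S$ be the union of the sets of the lighter live columns whose cells lie in $J$. Add the column $(J,S,w_i)$.

At the end, take any column that is live in the last Serve step. If $S^*$ is its set, output $x_e=|S^*\cap Z_e|$.

The idea is that each stage charges every point of a live set to exactly one flow, the owner of the lightest column containing it. Only ready flows are charged, and this limits the interference they see. New columns are built only from points that are still live. The points of $S^*$ have therefore been charged in every stage, which is why $S^*$ accounts for all the slices at once.

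### D. Minimizing Cost

Theorem 2 either provisions a candidate vector or separates it from all feasible vectors. This is enough to optimize.

**Corollary 5.** *On a fluid tandem, for any positive link prices, one can compute in polynomial time a sliced configuration that meets all deadlines and costs at most $15{,}000$ times the value of* **OPT**.

The proof is in Appendix C.4.

## V. Rings and Meshes

The definitions of schedules and feasibility apply to any network with fixed routes that do not repeat links. Say that such a network has *$h$-segment routes* if its links are partitioned into given tandems, and each route is a concatenation of at most $h$ segments, each made of consecutive links of one tandem. Here we let a flow change slices between segments.

**Corollary 6.** *In a fluid network with $h$-segment routes, if $\mathbf R$ is feasible, then a sliced configuration meets all deadlines using at most $2h^2KR_e$ on each link $e$. Moreover,* **OPT** *can be approximated within a factor of $30{,}000\,h^2$ in polynomial time.*

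The proof is in Appendix C.5. A ring, cut open at one node, has $h=2$. Under dimension-order routing, a $D$-dimensional mesh has $h=D$ and a $D$-dimensional torus has $h=2D$. In these cases the factor is independent of the network size, and cyclic dependencies between links are allowed.

## VI. Evaluation

We compare the cut condition with three alternatives: the single-hop bound, per-flow service curves, and exact feasibility. The comparisons are analytical, and the proofs are in Appendix D.

### A. The Single-Hop Bound

Cuts that span several links cannot be left out of (1).

**Proposition 7.** *For every $m=2^L$, there are flows on $m$ links such that $R_e^*<2$ for all $e$, while every feasible $\mathbf R$ has $\sum_eR_e\ge(L+1)m$.*

### B. Per-Flow Service Curves

A *per-flow allocation* gives flow $i$ a nondecreasing service curve $\beta_{i,e}$ at each link $e\in P_i$, with $\beta_{i,e}(0)=0$ and $\sum_i\beta_{i,e}(t)\le R_et$ for all $t\ge0$. It is *valid* if the min-plus convolution of each flow's curves is at least $SC_i(t)$ for all $t>d_i$. This is the usual provisioning rule for SCED [3], [4], with no restriction on the shape of the curves. Inserting reprofilers can only lower the convolution.

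**Proposition 8.** *For every $m=2^L$, there are flows on $m$ links for which $R_e=2$ on all links is feasible, while every valid per-flow allocation has $\sum_eR_e\ge(L+1)m$.*

No choice of per-flow curves can therefore give a constant factor. Slices avoid this loss because flows that travel together share one reservation.

### C. Exact Feasibility

On one link, condition (1) is exact. On two links it already is not.

**Proposition 9.** *There are four flows on two links such that $(1,1)$ satisfies (1), while $(R,R)$ is infeasible for every $R<5/4$.*

The best constant in Theorem 2 thus lies between $5/4$ and $K$.

## VII. Related Works

*a) Optimal scheduling on one link.* The exact schedulable region and the optimality of edf are due to Georgiadis, Guérin, and Parekh [5] and to Liebeherr, Wrege, and Ferrari [6]. Song et al. [1] recast the question as bandwidth minimization and derive optimal reprofilers for static priority and fifo. Theorem 2 extends this comparison between simple and optimal schedulers to tandems, at the price of a constant factor.

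*b) Multi-hop provisioning.* Per-node shaping [7], SCED [3], and multi-hop reprofiling [2] derive end-to-end guarantees from per-flow reservations. The last is the closest work to ours. We know of no earlier provisioning method for general tandem traffic whose bandwidth is within an absolute constant of what an arbitrary scheduler needs.

*c) Worst-case analysis of tandems.* A large literature bounds delays under a given scheduler, or under arbitrary multiplexing [8]–[10]. Proposition 3 is an instance of the "pay multiplexing only once" argument [8]. Staggered bursts like those behind Proposition 1 are familiar from tightness proofs in this literature. Our new step is the converse: when no cut is violated, a good configuration exists.

*d) Packet scheduling on lines.* Work on line networks maximizes the number of packets delivered from a given input [11], [12], or minimizes flow time online [13]. In our problem nothing may be dropped, and the link rates must be fixed in advance for all conformant inputs.

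*e) Techniques.* The shrinking family of columns is inspired by the column construction that Pemmaraju, Raman, and Varadarajan [14] use to analyze first-fit coloring of interval graphs. Here columns have many scales, are assembled from lighter columns, and drive the algorithm itself. Lemma 11 is a Vitali covering argument. Grouping flows by bottleneck rate is standard for unsplittable flow on paths [15]. Corollary 5 uses the round-or-cut form of the ellipsoid method [16], [17].

## VIII. Conclusion and Future Work

For fluid token bucket flows on a tandem, one family of cut inequalities determines the required bandwidth up to an absolute constant, on every link at once. Static priorities with aggregate reprofiling attain that bound, whereas provisioning from per-flow service curves cannot.

The main open question is the true constant. Others are whether flow splitting can be avoided, and how the result carries over to packets. We also do not know whether a constant factor is possible on general trees, where the number of segments per route is unbounded.

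## Appendix A. Summary of Notation

| Notation | Definition |
|---|---|
| $P_i$, $(r_i,b_i)$, $d_i$ | route, token bucket, and deadline of flow $i$ |
| $B_i$, $w_i$ | volume $b_i+r_id_i$ and weight of flow $i$ |
| $\mathcal N_i$ | flows of weight at most $w_i$ that share a link with flow $i$ |
| $\ell_k$, $\ell_ku_{ik}$ | spare rate of slice $k$, and volume of flow $i$ placed in it |
| $Z_e$, $I_i$ | real intervals representing link $e$ and route $P_i$ |
| $(J,S,w)$ | cell, set, and weight of a column |
| $X_w$ | union of the sets of live columns lighter than $w$ |
| $E_C$ | part of the set of column $C$ that lies in no lighter live set |

## Appendix B. Proof for Proposition 1

Fix $\mathbf x\ge0$. Let $t_0=0$ and $t_e=x_1+\dots+x_e$. Let flow $i$ be silent until $t_{a_i-1}$ and then send as fast as it can:
$$A_i(t)=b_i+r_i(t-t_{a_i-1})\qquad\text{for }t>t_{a_i-1}.$$
These arrivals are conformant. Take a schedule that meets their deadlines. Its departure functions are continuous, because link rates are finite.

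If $x(P_i)\ge d_i$, then for every $\varepsilon>0$,
$$D_{i,z_i}(t_{z_i}+\varepsilon)\ge A_i(t_{z_i}+\varepsilon-d_i)\ge SC_i(x(P_i)).$$
By continuity, $D_{i,z_i}(t_{z_i})\ge SC_i(x(P_i))$. This inequality is trivial if $x(P_i)<d_i$.

We also have $D_{i,a_i}(t_{a_i-1})=0$, and $D_{i,e}(t_e)\ge D_{i,e+1}(t_e)$ for $a_i\le e<z_i$. Hence
$$\sum_{e\in P_i}\big[D_{i,e}(t_e)-D_{i,e}(t_{e-1})\big]\ge D_{i,z_i}(t_{z_i})\ge SC_i(x(P_i)).$$
Sum over $i$. The terms belonging to link $e$ add up to at most $R_e(t_e-t_{e-1})=R_ex_e$, which gives (1). ∎

## Appendix C. Proofs for Static Priorities

### C.1 Proof for Proposition 3

We use induction on the lexicographic order of $(w_i,a_i)$. Fix a flow $i$ and a time $t\ge0$, and set $t_{z_i}=t$.

For $e=z_i,z_i-1,\dots,a_i$, let $t_{e-1}$ be the last time no later than $t_e$ at which the flows of $\mathcal N_i$ have no backlog at link $e$. It exists because backlogs are left-continuous and vanish at time 0. The flows of $\mathcal N_i$ that cross $e$ are exactly those at $e$ whose priority is at least that of $i$. They therefore receive the full link rate during $(t_{e-1},t_e]$, and
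$$\sum_{j\in\mathcal N_i:\,e\in P_j}\big[D_{j,e}(t_e)-D_{j,e-1}(t_{e-1})\big]\ge\Big(\ell+\sum_{j\in\mathcal N_i:\,e\in P_j}r_j\Big)(t_e-t_{e-1}).\tag{4}$$

Sum (4) over $e\in P_i$. Let $j\in\mathcal N_i\setminus\{i\}$ and write $P_j\cap P_i=\{e',\dots,e''\}$. The terms of flow $j$ on the left telescope to $D_{j,e''}(t_{e''})-D_{j,e'-1}(t_{e'-1})$.

We claim that $D_{j,e'-1}(\tau)\ge A_j(\tau-d_j)$ for all $\tau$. This is clear if $e'=a_j$. Otherwise $a_j<a_i$, so flow $j$ meets its deadline by induction, and the claim follows from $D_{j,e'-1}\ge D_{j,z_j}$.

The terms of flow $j$ thus total at most
$$A_j(t_{e''})-A_j(t_{e'-1}-d_j)\le B_j+r_j(t_{e''}-t_{e'-1}).$$
The last summand cancels the terms of flow $j$ on the right of (4). Writing $s=t_{a_i-1}$, we obtain
$$D_{i,z_i}(t)-A_i(s)\ge(\ell+r_i)(t-s)-\sum_{j\in\mathcal N_i\setminus\{i\}}B_j.\tag{5}$$

If $t-s\ge d_i$, then by (3) the right side of (5) is at least $B_i+r_i(t-s)\ge A_i(t)-A_i(s)$. Hence $D_{i,z_i}(t)\ge A_i(t)$.

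If $t-s<d_i$, note that $D_{i,e}(t_e)\ge D_{i,e}(t_{e-1})=D_{i,e-1}(t_{e-1})$ for each $e\in P_i$. Chaining these inequalities gives $D_{i,z_i}(t)\ge A_i(s)\ge A_i(t-d_i)$. ∎

### C.2 Proof for Proposition 4

Say that a column *straddles* an interval $J$ if its cell meets $J$ but is not contained in $J$. Its cell then contains one of the two endpoints of $J$.

**Lemma 10.** *The algorithm is well defined, and stops after at most as many stages as there are flows. Throughout its execution:*

- *(a) live cells of equal weight are disjoint;*
- *(b) every live column $(J,S,w)$ satisfies $|S|\ge\frac78w$ and $|S\cup(X_w\cap J)|\le w$;*
- *(c) for every interval $J$ and weight $w$, the sets of the live columns lighter than $w$ that straddle $J$ have total measure at most $w/8$.*

*Proof.* Property (c) follows from (a) and (b). At most two columns of each weight straddle $J$, and $2w\sum_{s\ge1}17^{-s}=w/8$.

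Properties (a) and (b) hold initially. Deleting a column preserves them, since it can only shrink the sets $X_w$.

Consider the Rebuild step. The set of a new column is a union of lighter live sets, so adding it changes no $X_w$. Readiness is therefore as it was after the Prune step.

Suppose that the unfinished flow $i$ holds no column. It is then not ready, so $|X_{w_i}\cap I_i|\ge3w_i$. Every live cell of weight $w_i$ that meets $I_i$ straddles it. By (a) there are at most two such cells, and by (b) each covers at most $w_i$ of the measure of $X_{w_i}$. Removing them from $I_i$ leaves an interval in which $X_{w_i}$ has measure at least $w_i$. We take $J$ to be the shortest initial part of this interval in which that measure equals $w_i$.

The new column preserves (a). Its set lies in $X_{w_i}\cap J$, and omits only points of columns that straddle $J$. By (c), it satisfies (b). Every unfinished flow thus holds a column at the start of each stage, as the Prune step requires.

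Finally, let $w$ be the least weight of an unfinished flow at the start of stage $k$. Pruning deletes all lighter columns, so the unfinished flows of weight $w$ are ready. Some column $C$ of weight $w$ remains, and $E_C$ is its whole set. Hence $0<\ell_k<\infty$, and at least one flow finishes in the stage. ∎

Call the columns that are live during the Serve step of stage $k$ the *stage-$k$ columns*. In statements about them, $X_w$ has its value at that step. Their sets $E_C$ are pairwise disjoint, by (a) and the definition of $E_C$. Each point of a stage-$k$ set lies in $E_C$ for the lightest column $C$ whose set contains it.

**Lemma 11.** *Every family $\mathcal F$ of stage-$k$ columns has a subfamily $\mathcal G$ with pairwise disjoint cells such that*
$$\Big|\bigcup_{(J,S,w)\in\mathcal F}S\Big|\le\frac98\sum_{(J,S,w)\in\mathcal G}w.$$

*Proof.* Scan $\mathcal F$ from heaviest to lightest. Keep a column if its cell is disjoint from the cells already kept. By (a), the cell of a discarded column meets the cell of a strictly heavier kept column.

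Fix a kept column $(J,S,w)$. Its own set, and the sets of all lighter columns with cells inside $J$, lie in $S\cup(X_w\cap J)$. By (b), this has measure at most $w$. By (c), lighter columns that straddle $J$ add at most $w/8$. Summing over the kept columns proves the lemma. ∎

**Part 1** holds by the stopping rule.

**Part 2.** Suppose that flow $i$ owns the stage-$k$ column $C$. We must bound the sum of $|E_{C'}|$ over the columns $C'$ whose owners belong to $\mathcal N_i$.

First consider those whose cell lies in $I_i$. The only one of weight $w_i$ is $C$, which contributes at most $w_i$. The lighter ones contribute disjoint subsets of $X_{w_i}\cap I_i$. Since $i$ is ready, they contribute less than $3w_i$ in total.

Next fix a weight $w'\le w_i$, and consider those of weight $w'$ whose cell does not lie in $I_i$. At most two of them straddle $I_i$.

At most one lies entirely to the left of $I_i$. Indeed, suppose that two do, with cell $J'$ to the left of cell $J''$. Let $j$ own the first. The interval $I_j$ contains $J'$ and meets $I_i$, so it also contains $J''$. But an owner holds only one column. By symmetry, at most one lies entirely to the right.

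These columns contribute at most $4w'$ for each $w'$. Altogether,
$$\sum_{j\in\mathcal N_i}u_{jk}\le w_i+3w_i+4w_i\sum_{s\ge0}17^{-s}=8.25\,w_i\le 9w_i.$$

**Part 3.** Every stage-$(k+1)$ column is either a stage-$k$ column or was created in the Rebuild step of stage $k$. In both cases its set is a union of stage-$k$ sets; in the second case this follows by induction on the order of creation. Consequently,
$$\text{for every }k\le N,\ S^*\text{ is a union of sets of stage-}k\text{ columns.}\tag{6}$$

Fix $k$. Call a stage-$k$ column $(J',S',w')$ *good* if $|S'\cap S^*|\ge w'/2$. The owner $j$ of a good column satisfies $x(P_j)=|S^*\cap I_j|\ge w_j/2$. Let $G$ be the union of the sets $E_{C'}$ of the good columns. We show that $|G|\ge|S^*|/3$.

Let $C=(J,S,w)$ be a stage-$k$ column with $S\subseteq S^*$. By (b), it is good. A point of $S\setminus G$ therefore belongs to the set of a lighter column that is not good. That column either straddles $J$ or has its cell inside $J$. By (c), the first case accounts for measure at most $w/8$.

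Let $\mathcal B$ be the family of lighter columns that are not good and have cells inside $J$. Each $(J',S',w')\in\mathcal B$ satisfies
$$|S'\setminus S|\ge|S'\setminus S^*|\ge\tfrac78w'-\tfrac12w'=\tfrac38w'.$$
All the sets $S'\setminus S$ lie in $(X_w\cap J)\setminus S$, which by (b) has measure at most $w/8$. A subfamily of $\mathcal B$ with disjoint cells therefore has total weight at most $w/3$. By Lemma 11, the sets of $\mathcal B$ cover measure at most $\frac98\cdot\frac w3=\frac38w$. Hence
$$|G\cap S|\ge\tfrac78w-\tfrac18w-\tfrac38w=\tfrac38w.\tag{7}$$

Now apply Lemma 11 to the family of all stage-$k$ columns whose sets lie in $S^*$. By (6), their sets have union $S^*$. We obtain columns with disjoint cells and total weight at least $\frac89|S^*|$. Summing (7) over them gives $|G|\ge\frac38\cdot\frac89|S^*|=|S^*|/3$.

Since $\|\mathbf x\|=|S^*|>0$, we have shown that for every $k$,
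$$\sum_{j:\ x(P_j)\ge w_j/2}u_{jk}\ge|G|\ge\|\mathbf x\|/3.$$
Multiply by $\ell_k$, sum over $k$, and use Part 1. This proves Part 3.

**Running time.** At most $n(n+1)$ columns are created. Every set is a union of intervals whose endpoints are endpoints of cells. With the choice of $J$ made in Lemma 10, all endpoints are integer multiples of the least weight and lie in $[0,mW]$. The sets thus have descriptions of polynomial size.

Choosing one flow that finishes in each stage shows that the $\ell_k$ solve a nonsingular triangular linear system with entries of polynomial size. They therefore have polynomial size as well. ∎

### C.3 Proof for Theorem 2

If $R_e<R^*_e$ for some link $e$, return a violating vector supported on $e$. Its nonzero entry is either a deadline or, when $R_e<\sum_{i:\,e\in P_i}r_i$, a sufficiently large number. We may now assume that $R_e\ge\sum_{i:\,e\in P_i}r_i$ for all $e$, and that $R_e>0$ on every link that carries a flow.

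**Construction.** For each integer $q$, let *group $q$* consist of the flows with
$$2^q\le\min_{e\in P_i}R_e<2^{q+1}.$$
Apply Proposition 4 separately to each nonempty group. For each resulting index $k$, create a slice that carries the fraction $f_{ik}=\ell_ku_{ik}/B_i$ of each flow $i$ in the group. Give the slice the rate $\ell_k+\sum_{i:\,e\in P_i}f_{ik}r_i$ on each link $e$ where it carries traffic.

By Part 1, the fractions of each flow sum to one. There are at most $n$ slices in all.

**Deadlines.** The sub-flow of flow $j$ in slice $k$ has token bucket $(f_{jk}r_j,f_{jk}b_j)$, and hence volume $\ell_ku_{jk}$. For each sub-flow $i$ present in the slice, Part 2 and (2) give
$$\sum_{j\in\mathcal N_i}\ell_ku_{jk}\le9w_i\ell_k\le\ell_kd_i,$$
where the sum is over the flows of the group. By Proposition 3, all sub-flows meet their deadlines.

**Bandwidth.** Let $\Lambda_q$ be the total spare rate of the slices of group $q$. Let $\mathbf x$ be the vector that Proposition 4 returns for this group. Call link $e$ *thin* if $R_e<2^{q+1}$.

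Build a vector $\mathbf x'$, starting from zero, as follows. For each link $e$, add $x_e$ to the nearest thin link at or before $e$. Add $x_e$ again to the nearest thin link at or after $e$. Skip either addition if no such link exists. Then
$$\sum_eR_ex'_e\le2^{q+2}\|\mathbf x\|.$$

Let flow $j$ belong to group $q$. Its route is an interval that contains a thin link. For each $e\in P_j$, at least one of the two copies of $x_e$ therefore lands in $P_j$. Thus $x'(P_j)\ge x(P_j)$.

Put $\mathbf y=612\,\mathbf x'$. If flow $j$ is in group $q$ and $x(P_j)\ge w_j/2$, then (2) gives $y(P_j)\ge306\,w_j>2d_j$. Hence $SC_j(y(P_j))\ge b_j+r_jd_j=B_j$. By Part 3,
$$\sum_jSC_j(y(P_j))\ge\tfrac13\Lambda_q\|\mathbf x\|,\qquad\text{while}\qquad\sum_eR_ey_e\le2448\cdot2^q\|\mathbf x\|.$$
If $\Lambda_q>7344\cdot2^q$ for some $q$, the corresponding $\mathbf y$ violates (1), and we return it.

Otherwise we return the configuration. Group $q$ uses link $e$ only if $2^q\le R_e$. The bandwidth used on link $e$ is therefore at most
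$$\sum_{i:\,e\in P_i}r_i+\sum_{q:\ 2^q\le R_e}7344\cdot2^q\le R_e+14{,}688\,R_e=KR_e.\qquad∎$$

### C.4 Proof for Corollary 5

Let $w_{\min}$ and $w_{\max}$ be the extreme weights. Let $\mathcal Y$ be the finite set of vectors whose entries are integer multiples of $w_{\min}$ in $[0,1224\,w_{\max}]$. When $\mathbf R\ge\mathbf R^*$, every violating vector returned in Appendix C.3 belongs to $\mathcal Y$.

For a budget $V$, define the polytope
$$\mathcal P_V=\Big\{\mathbf R:\ \mathbf R\ge\mathbf R^*,\ \sum_ep_eR_e\le V,\ \text{the inequality (1) holds for every vector in }\mathcal Y\Big\}.$$
Each of its inequalities has polynomial size. By Proposition 1, it contains every feasible vector of cost at most $V$.

We use the following fact [16, Ch. 6]. Given a separation oracle for a polytope defined by inequalities of polynomial size, the ellipsoid method finds a point of the polytope, or declares it empty, in oracle-polynomial time.

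Answer each query $\mathbf R$ by checking $\mathbf R\ge\mathbf R^*$ and the budget, and then running the algorithm of Theorem 2. Either we find a violated inequality of $\mathcal P_V$, or we obtain a configuration of cost at most $KV$ and stop. If the method outputs a point of $\mathcal P_V$, the algorithm must return a configuration at that point. So in polynomial time we either obtain a configuration of cost at most $KV$, or learn that no feasible vector has cost at most $V$.

Let $V^{\mathrm{opt}}$ be the value of **OPT**, and let $V_0=\sum_ep_eR_e^*\le V^{\mathrm{opt}}$. Reserving the rate $\max\{r_i,b_i/d_i\}$ for each flow along its route meets all deadlines, so $V^{\mathrm{opt}}\le nV_0$.

Try $V=V_0(1.02)^s$ for $s=0,1,2,\dots$. We stop after $O(1+\log n)$ trials, with $V\le1.02\,V^{\mathrm{opt}}$. Finally, $1.02K<15{,}000$. ∎

### C.5 Proof for Corollary 6

Fix $g\le h$ and one tandem. Consider the flows whose $g$-th segment lies in this tandem, and regard those segments as their routes.

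The proof of Proposition 1 applies to them, with all other flows silent. Indeed, fluid cannot cross a segment before it is generated, and it must have crossed the segment by its deadline. If $\mathbf R$ is feasible, these segments therefore satisfy (1) with the original curves $SC_i$.

Now give the segment of flow $i$ the token bucket $(r_i,b_i+r_id_i)$ and the deadline $d_i/h$. Let $SC_i'$ be the corresponding curve. For $t\ge d_i/h$,
$$SC_i(2ht)-SC_i'(t)=r_i(2h-1)(t-d_i/h)\ge0.$$
Thus $SC_i'(t)\le SC_i(2ht)$ for all $t$, and the modified instance satisfies (1) with rates $2h\mathbf R$. Theorem 2 gives a configuration for it that uses at most $2hKR_e$ on link $e$. Use separate slices for each $g$, for a total of at most $2h^2KR_e$.

We show by induction on $g$ that fluid of flow $i$ spends at most $d_i/h$ in its $g$-th segment. By the induction hypothesis, it reaches that segment within $d_i$ of being generated. The segment's input thus conforms to $(r_i,b_i+r_id_i)$. The slices for index $g$ carry no other traffic and serve each sub-flow in fifo order, so they delay the fluid by at most $d_i/h$. Adding these delays shows that all deadlines are met.

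For the approximation, suppose that $\mathbf y$ violates the modified condition at $2h\mathbf R$. Then $2h\mathbf y$ violates, at $\mathbf R$, the necessary condition found above for the same segments. The argument of Appendix C.4 applies with these inequalities, and gives the factor $1.02\cdot2h^2K<30{,}000\,h^2$. ∎

## Appendix D. Proofs for the Evaluation

### D.1 Proof for Proposition 7

For each $s=0,\dots,L$, partition the links into blocks of $2^s$ consecutive links. On each block place one flow with token bucket $(0,2^s)$ and deadline $2^s$.

Each link carries one flow for each $s$, so $R_e^*=\max_s(2^{s+1}-1)/2^s<2$. With $\mathbf x=(1,\dots,1)$, the flows of each index $s$ contribute $m$ to the left side of (1). Proposition 1 gives $\sum_eR_e\ge(L+1)m$. ∎

### D.2 Proof for Proposition 8

For each $s=0,\dots,L$, take one flow that crosses all $m$ links, with token bucket $(0,2^s)$ and deadline $2^s$. As above, $R_1^*<2$. With $R_e=2$ everywhere, edf on link 1 meets all deadlines [1], and the other links forward its output without queueing. This vector is therefore feasible.

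Consider a valid per-flow allocation and fix $\theta>1$. Take a block of $2^s$ consecutive links. In the convolution of the curves of flow $s$, assign the argument $\theta$ to each link of the block and 0 to all other links. Validity gives
$$\sum_{e\in\text{block}}\beta_{s,e}(\theta)\ge SC_s(\theta2^s)=2^s.$$
Summing over a partition of the links into such blocks gives $\sum_e\beta_{s,e}(\theta)\ge m$. Summing over $s$ gives $\theta\sum_eR_e\ge(L+1)m$. Let $\theta\to1$. ∎

### D.3 Proof for Proposition 9

All four flows have token bucket $(0,1)$. Flow 1 uses only link 1 and flow 2 uses only link 2, and both have deadline 2. Flows 3 and 4 use both links, and have deadlines 1 and 3.

The left side of (1) counts the flows with $x(P_i)\ge d_i$. We check that this count is at most $\|\mathbf x\|$.

- Counting any flow forces $\|\mathbf x\|\ge1$.
- Any two flows include one other than flow 3, which forces $\|\mathbf x\|\ge2$.
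- Any three include flow 4 or both of flows 1 and 2, which forces $\|\mathbf x\|\ge3$.
- All four include flows 1 and 2, which forces $\|\mathbf x\|\ge4$.

Hence $(1,1)$ satisfies (1).

Now let flows 1 and 4 send their bursts at time 0, and let flows 2 and 3 send theirs at time 1. Add the service of link 1 during $[0,2]$ to the service of link 2 during $[1,3]$.

Flows 1 and 2 each need one unit of this service. Flow 3 must cross both links during $[1,2]$, so it needs two units. Flow 4 needs
$$D_{4,1}(2)+D_{4,2}(3)-D_{4,2}(1)\ge D_{4,2}(3)\ge1.$$
Feasibility of $(R,R)$ therefore requires $4R\ge5$. ∎
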